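\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Velocity Selection and Flocking Thresholds for a Delayed\\ Cucker-Smale System with Divided Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the delayed leader-follower Cucker-Smale system of \cite{Cic} in a regime that its flocking theorem excludes. Communication among the leaders decays at least like $r^{-\alpha}$, $\alpha>1$, and the leaders split into flocks with limit velocities $\omega_j$. Their influence on the followers decays like $r^{-\beta}$, $0<\beta\le1$. The memory has bounded length and its mass is bounded below. We prove that all follower velocities converge to the minimizer $v_*$ of $\sum_j|v-\omega_j|^{2-\beta}$, whenever it is unique.

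For $\beta<1$ and $v_*\notin\{\omega_j\}$, the cohesion of the followers depends on an eigenvalue $\lambda\in[1/d,1]$ determined by $\beta$ and the $\omega_j$. If $\alpha>1+\beta(1-\lambda)$, followers with a nonincreasing communication function $\phi$ flock for all initial histories if and only if $\int^\infty r^{1/\lambda-1}\phi(r)\,dr=\infty$. This is weaker than the classical condition $\int^\infty\phi=\infty$ unless the $\omega_j$ are collinear. If $\alpha<1+\beta(1-\lambda)$, memory can lower the threshold. For power-law kernels, constant memory windows, at least three followers, and distinct $\omega_j$ satisfying an explicit nondegeneracy condition, the critical decay exponent of $\phi$ is $\beta/(1+\beta-\alpha)<1/\lambda$, however short the memory. Without memory, flocking persists up to $1/\lambda$. The results hold for the particle system and for the hybrid particle-kinetic model.
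\end{abstract}

\section{Introduction}

The Cucker-Smale model \cite{CS} has a well-known threshold: for a nonincreasing communication function $\phi$, every solution flocks exactly when $\int^\infty\phi=\infty$ (see \cite{HL}). Rodriguez Cartabia \cite{RC} showed that this condition remains sufficient for a delay of any size, and Continelli \cite{Cont} treated time-varying delays. For distributed delays and their mean-field limit we refer to \cite{CP}.

Leadership was introduced into the model by Shen \cite{Shen}. Recent results with delay concern rooted digraphs \cite{CCoP} and systems with a population of leaders and a population of followers, of first order \cite{CCP} and of second order \cite{Cic}. In these results the hypotheses force the leadership to agree, and the followers inherit its state. In particular, Cicolani \cite{Cic} proves flocking when the common lower envelope of the three communication functions is not integrable, and lists clustering and partial synchronization as open directions.

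The present paper asks what the followers do when the leaders do not agree. Conflicting leaders have been studied in the biological and physical literature \cite{Couzin,PCG}. Containment results in control theory drive the followers into the convex hull of the leaders \cite{JFEB}. For one Cucker-Smale population without delay, splitting into clusters is analyzed in \cite{CHHJK} and, on the line, in \cite{HKPZ}. To our knowledge, neither the limit velocity nor the flocking threshold of followers of divided leaders has been determined before, even without delay.

We consider the system of \cite{Cic}, with $m\ge2$ leaders $(y_j,w_j)$ and followers $(x_i,v_i)$ in $\R^d\times\R^d$:
\begin{equation}\label{leaders}
\dot y_j=w_j,\qquad
\dot w_j(t)=\frac1m\sum_{l=1}^m\int_0^{\tau_1(t)}G(s)\,\psi(|y_j(t)-y_l(t-s)|)\,(w_l(t-s)-w_j(t))\,ds,
\end{equation}
\begin{equation}\label{followers}
\begin{split}
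\dot x_i=v_i,\qquad
\dot v_i(t)={}&\int_0^{\tau_2(t)}G(s)\int_\Omega\phi(|x_i(t)-x_k(t-s)|)\,(v_k(t-s)-v_i(t))\,\mu(dk)\,ds\\
&+\frac1m\sum_{j=1}^m\int_0^{\tau_1(t)}G(s)\,\rho(|x_i(t)-y_j(t-s)|)\,(w_j(t-s)-v_i(t))\,ds.
\end{split}
\end{equation}
The label space $(\Omega,\mu)$ lets us treat two cases together.

\smallskip
\noindent\emph{Case (i): particle system.} Here $\Omega=\{1,\dots,N\}$ with $N\ge2$, $\mu$ is the uniform probability, and continuous histories are prescribed on $[-\bar\tau,0]$.

\noindent\emph{Case (ii): few leaders and many followers.} The followers are described by a measure $f_t$ solving the hybrid mean-field model of \cite{Cic}, with a continuous and uniformly compactly supported history. By \cite[Theorem 1.2]{Cic}, there is a unique global solution, and $f_t$ is the push-forward of $f_0$ along the characteristics. These solve \eqref{followers} for $t\ge\bar\tau$, with $\Omega=\supp f_0$ and $\mu=f_0$.

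\smallskip
In both cases all speeds are bounded by the largest speed in the initial histories \cite{Cic}. These facts do not use the positivity of $\phi$. We make the following assumptions.
\begin{itemize}
\item[(H1)] The functions $\tau_1,\tau_2$ are continuous with values in $[\tau^*,\bar\tau]\subset(0,\infty)$. The function $G\ge0$ satisfies $\int_0^{\bar\tau}G\le1$ and $g_*:=\int_0^{\tau^*}G>0$.
\item[(H2)] The functions $\psi>0$, $\rho>0$ and $\phi\ge0$ are Lipschitz and bounded by $K$. Moreover $\psi(r)\le C(1+r)^{-\alpha}$ for some $\alpha\in(1,2)$.
\item[(H3)] The function $\rho$ is $C^1$, and $r\rho'(r)/\rho(r)=-\beta+O(1/r)$ as $r\to\infty$, for some $\beta\in(0,1]$.
\end{itemize}
The condition $g_*>0$ is stronger than the persistent excitation assumption of \cite{Cic}. Faster decay of $\psi$ is allowed in (H2). Assumption (H3) holds for $\rho(r)=(1+r^2)^{-\beta/2}$, and it implies $\rho(r)=\rho_\infty r^{-\beta}(1+O(1/r))$ for some $\rho_\infty>0$. We write $g_1(t):=\int_0^{\tau_1(t)}G$.

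\begin{defn}
The leaders \emph{split} if the limits $\omega_j:=\lim_{t\to\infty}w_j(t)$ exist and are not all equal, and $\sup_t|y_j(t)-y_l(t)|<\infty$ whenever $\omega_j=\omega_l$.
\end{defn}

This is multi-cluster flocking for \eqref{leaders}, a system that does not involve the followers. It occurs on a nonempty open set of histories, and the resulting tuples $(\omega_j)$ are dense in $(\R^d)^m$ (Lemma \ref{lem:leaders}). From now on a solution of \eqref{leaders} is fixed, and the diameters refer to the followers only:
\[
d_X(t):=\sup_{i,k\in\Omega}|x_i(t)-x_k(t)|,\qquad d_V(t):=\sup_{i,k\in\Omega}|v_i(t)-v_k(t)|.
\]

\begin{defn}
The followers \emph{flock unconditionally} if, for every follower history, $\sup_{t\ge0}d_X(t)<\infty$ and $d_V(t)\to0$ as $t\to\infty$.
\end{defn}

Our first result identifies the velocity that the followers adopt. Set
\begin{equation}\label{U}
U(\xi):=\frac1{2-\beta}\sum_{j=1}^m|\xi-\omega_j|^{2-\beta},\qquad\xi\in\R^d.
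\end{equation}

\begin{thm}[Velocity selection]\label{thm:select}
Assume \textup{(H1)--(H3)}, that the leaders split, and that $U$ has a unique minimizer $v_*$. Then, for every follower history,
\[
\lim_{t\to\infty}\ \sup_{i\in\Omega}|v_i(t)-v_*|=0.
\]
\end{thm}

\begin{oss}
The minimizer is unique if $\beta<1$, or if the $\omega_j$ are not collinear. It depends only on $\beta$ and the $\omega_j$. For $\beta=1$ it is the geometric median, so a flock containing a strict majority of the leaders imposes its own velocity. No such selection takes place for $\beta>1$: arguing as in Lemma \ref{lem:leaders}(ii), followers that start far away with a common outward velocity keep it up to an arbitrarily small error.
\end{oss}

Alignment does not imply that the followers stay together. Suppose that $v_*\notin\{\omega_1,\dots,\omega_m\}$, and define
\begin{equation}\label{Sigma}
e_j:=\frac{\omega_j-v_*}{|\omega_j-v_*|},\qquad
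\pi_j:=\frac{|\omega_j-v_*|^{-\beta}}{\sum_l|\omega_l-v_*|^{-\beta}},\qquad
\Sigma:=\sum_{j=1}^m\pi_j\,e_j\otimes e_j.
\end{equation}
The matrix $\Sigma$ is symmetric, nonnegative and has trace one. Let $\lambda\in[1/d,1]$ be its largest eigenvalue. We write $a\asymp b$ if $a/b$ stays between two positive constants for large $t$. The main result is the following.

\begin{thm}[Sharp flocking criterion]\label{thm:sharp}
Assume \textup{(H1)--(H3)} with $\beta<1$, that the leaders split, that $v_*\notin\{\omega_j\}$, and that $\alpha>1+\beta(1-\lambda)$. Let $\phi$ be nonincreasing. Then the followers flock unconditionally if and only if
\begin{equation}\label{criterion}
\int_0^{\infty}r^{\frac1\lambda-1}\,\phi(r)\,dr=\infty.
\end{equation}
Every solution satisfies $d_X(t)=O(t^{\beta\lambda})$. If \eqref{criterion} fails, some solution satisfies $d_X(t)\asymp t^{\beta\lambda}$.
\end{thm}

\begin{oss}
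The number $1/\lambda\in[1,d]$ acts as a dimension. It equals $1$ exactly when the $\omega_j$ are collinear, and then \eqref{criterion} is the classical condition. In every other case, leaders that recede linearly from the followers hold together a population that would not flock unconditionally on its own. If the $\omega_j$ are the $d+1$ vertices of a regular simplex, then $\Sigma=I/d$ and \eqref{criterion} reads $\int_{\R^d}\phi(|x|)\,dx=\infty$. Unconditional flocking with integrable $\phi$ is known under a confining potential \cite{ST} and under a position-independent memory term \cite{PW}. Here the only forces are alignment forces that decay with distance.
\end{oss}

The memory does not appear in \eqref{criterion}, in agreement with \cite{RC,Cont,Cic}. This changes when the leader velocities converge slowly. Suppose that $\tau_1$ is constant, that $r^\alpha\psi(r)\to\psi_\infty>0$, and that the $\omega_j$ are pairwise distinct. We then set
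\begin{equation}\label{kdef}
\begin{gathered}
M_j:=1+\frac1m\int_0^{\tau_1}sG(s)\psi(s|\omega_j|)\,ds,\qquad
\mathbf k_j:=\frac{g_1\psi_\infty}{(\alpha-1)mM_j}\sum_{l\ne j}\frac{\omega_j-\omega_l}{|\omega_j-\omega_l|^{\alpha}},\\
\mathbf k:=\sum_{j=1}^m\pi_j\Big(I-\frac{\beta}{2-\alpha}\,e_j\otimes e_j\Big)\mathbf k_j .
\end{gathered}
\end{equation}

\begin{thm}[Memory lowers the threshold]\label{thm:memory}
Assume \textup{(H1)--(H3)} with $\beta<1$, that the leaders split, that $v_*\notin\{\omega_j\}$, and that $\alpha<1+\beta(1-\lambda)$. Let $\phi(r)=(1+r^2)^{-\gamma/2}$ with $\gamma\ge0$. Put $\theta:=1+\beta-\alpha$, so that $1<\beta/\theta<1/\lambda$.
\begin{enumerate}
\item[\textup{(i)}] If $\gamma<\beta/\theta$, the followers flock unconditionally.
\item[\textup{(ii)}] Suppose also that $\tau_1,\tau_2$ are constant, $r^\alpha\psi(r)\to\psi_\infty>0$, the $\omega_j$ are pairwise distinct, $\mathbf k\ne0$, and $N\ge3$ in the particle case. If $\gamma>\beta/\theta$, some solution satisfies $d_X(t)\asymp t^{\theta}$.
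\item[\textup{(iii)}] In the system without memory, where $G(s)\,ds$ is replaced by the Dirac mass at $0$ and the other assumptions are unchanged, the followers flock unconditionally for every $\gamma\le1/\lambda$.
\end{enumerate}
\end{thm}

\begin{oss}
The hypotheses of (ii) can be met for windows of any length. Let $\psi(r)=(1+r^2)^{-\alpha/2}$, and let the $\omega_j$ be the $d+1$ vertices of a regular simplex. Then $\mathbf k$ is a positive multiple of $(2-\alpha-\beta)\sum_je_j/M_j$. The sum vanishes only if all the $M_j$ are equal, that is, only if the simplex is centred at the origin. The conditions on $(\omega_j)$ are open, so Lemma \ref{lem:leaders}(ii) provides leaders satisfying them. For instance, take $d=2$, $\beta=1/2$, $\alpha=9/8$, and three limit velocities close to an equilateral triangle not centred at the origin. Then $\beta/\theta=4/3$, while $1/\lambda$ is close to $2$. For $\gamma=3/2$ the followers always flock without memory, but with memory they can disperse like $t^{3/8}$.
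\end{oss}

We briefly describe the proofs. A follower at $x=t\xi$ relaxes toward $\cT(\xi)$, where $\cT$ is the map of Weiszfeld's algorithm \cite{W} for minimizing $U$. Theorem \ref{thm:select} combines a known monotonicity property of this map \cite{BS} with barriers that push the followers away from its spurious fixed points $\omega_j$. Near $v_*$ the leaders stretch the population at the rate $\beta\Sigma/t$. To obtain \eqref{criterion}, the constant $\beta\lambda$ must be kept exactly, although contraction estimates over memory windows, as in \cite{RC,Cont,Cic}, lose constant factors. Lemma \ref{lem:osc} is a version of these estimates in which the loss falls only on $\phi$. We conclude with a time-dependent analogue of the functional of Ha and Liu \cite{HL}. Finally, delay slows the response of a synchronized group (see \cite{JLS} for this effect in another setting). Groups of different sizes therefore lag differently behind decelerating leaders, which gives Theorem \ref{thm:memory}(ii).

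Section \ref{sec:select} contains the preliminary estimates and the proof of Theorem \ref{thm:select}. Theorem \ref{thm:sharp} is proved in Section \ref{sec:flock}, and Theorem \ref{thm:memory} in Section \ref{sec:memory}.

\section{Selection of the asymptotic velocity}\label{sec:select}

\subsection{Preliminaries}

We put $\sigma:=\alpha-1\in(0,1)$ and let $V$ be a bound for all speeds. The letters $c,C$ denote positive constants independent of time and of the labels. We work with linear operators of the form
\begin{equation}\label{L}
\cL u_i(t):=\int_0^{\tau(t)}G(s)\int_\Omega a_{ik}(t,s)\,(u_k(t-s)-u_i(t))\,\mu(dk)\,ds,\qquad0\le a_{ik}\le K,
\end{equation}
where $\tau\in\{\tau_1,\tau_2\}$ and $(\Omega,\mu)$ is any compact probability space, possibly a single point. Functions $u$ are continuous in $(i,t)$ and locally Lipschitz in $t$, and differential relations hold almost everywhere. If $P$ does not depend on the label, then
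\begin{equation}\label{LP}
|\cL P(t)|\le K\bar\tau\,\|\dot P\|_{L^\infty(t-\bar\tau,t)},\qquad\text{and}\qquad\cL P\le0\ \text{ if $P$ is nondecreasing}.
\end{equation}
For $t\ge\bar\tau$, equation \eqref{followers} takes the form
\begin{equation}\label{relax}
\dot v_i=\cL v_i+A_i\,(T_i-v_i),\qquad
A_i(t):=\frac1m\sum_{j=1}^m\int_0^{\tau_1(t)}G(s)\rho(|x_i(t)-y_j(t-s)|)\,ds,
\end{equation}
where $T_i(t)$ is the average of the velocities $w_j(t-s)$ with the weights appearing in $A_i(t)$. Since distances grow at most linearly, $ct^{-\beta}\le A_i(t)\le K$ for large $t$.

\begin{prop}[Comparison estimates]\label{prop:comp}
Let $0\le A_i(t)\le K$. Suppose that the differential relations below hold on $[t_0,t_1]$, and put $I_0:=[t_0-\bar\tau,t_0]$.
\begin{enumerate}
\item[\textup{(i)}] If $\dot u_i\le\cL u_i-A_iu_i$ and $u\le0$ on $I_0$, then $u\le0$ on $[t_0,t_1]$.
\item[\textup{(ii)}] Let $\dot u_i=\cL u_i+A_i(b_i-u_i)$, and let $P$ be a Lipschitz function with
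\begin{equation}\label{barrier}
A_i(t)\,(P(t)-b_i(t))\ge(1+K\bar\tau)\,\|\dot P\|_{L^\infty(t-\bar\tau,t)},\qquad i\in\Omega,\ t\in[t_0,t_1].
\end{equation}
If $u\le P$ on $I_0$, then $u\le P$ on $[t_0,t_1]$.
\item[\textup{(iii)}] Let $u$ be an $\R^d$-valued solution of the equation in \textup{(ii)}, with $A_i\ge\underline A>0$ and with all $b_i(t)$ in a compact convex set $\mathcal C$. If $\dist(u,\mathcal C)\le B$ on $I_0$, then
\[
\dist(u_i(t),\mathcal C)\le Be^{-c\underline A(t-t_0)},\qquad t\in[t_0,t_1],
\]
where $c$ depends only on $K$ and $\bar\tau$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $Z(t)$ be the supremum of the positive part of $u$ over $\Omega\times[t_0-\bar\tau,t]$. Then $\dot u_i+B_iu_i\le KZ$ for some $B_i(t)\ge0$. Hence $Z(t)\le K\int_{t_0}^tZ$, and $Z=0$ by Gr\"onwall's inequality.

(ii) By \eqref{LP} and \eqref{barrier}, the function $u-P$ satisfies the hypotheses of (i).

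(iii) For a unit vector $e$, apply (ii) to $\langle u,e\rangle$ with $P(t)=\max_{\xi\in\mathcal C}\langle\xi,e\rangle+Be^{-c\underline A(t-t_0)}$. Condition \eqref{barrier} holds as soon as $(1+K\bar\tau)\,c\,e^{cK\bar\tau}\le1$.
\end{proof}

For scalar $u$, let $\overline u(t)$ and $\underline u(t)$ be its maximum and minimum over $\Omega\times[t-\bar\tau,t]$, and let $W(t):=\overline u(t)-\underline u(t)$.

\begin{lem}\label{lem:osc}
Suppose that on $[t,t+2\bar\tau]$ we have $a_{ik}\ge\Lambda\ge0$ and $\dot u_i=\cL u_i+F_i$, where
\[
A_i\,(\underline u(t)-u_i)-f^-\le F_i\le A_i\,(\overline u(t)-u_i)+f^+
\]
for constants $f^\pm\ge0$ and functions $0\le A_i\le K$. Then
\[
W(t+2\bar\tau)\le(1-c_0\Lambda)\,W(t)+2\bar\tau(f^++f^-),\qquad c_0:=g_*\bar\tau e^{-4K\bar\tau}\le\frac1{2K}.
\]
\end{lem}

\begin{proof}
Shift time so that $t=0$, write $s_+=\max\{s,0\}$, and set
\[
p_i(s):=\overline u(0)+f^+s_+-u_i(s),\qquad n_i(s):=u_i(s)-\underline u(0)+f^-s_+.
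\]
By \eqref{LP}, $\dot p_i\ge\cL p_i-A_ip_i$, and the same holds for $n$. Thus $p,n\ge0$ by Proposition \ref{prop:comp}(i). It follows that
\[
\dot p_i\ge-2Kp_i+\Lambda\hat p,\qquad\hat p(s):=\int_0^{\tau(s)}G(r)\int_\Omega p_k(s-r)\,\mu(dk)\,dr,
\]
and likewise for $n$. Since $p_k+n_k\ge W(0)$, we have $\hat p+\hat n\ge g_*W(0)$. Therefore, for $s,s'\in[\bar\tau,2\bar\tau]$,
\[
p_i(s)+n_k(s')\ge\Lambda e^{-4K\bar\tau}\int_0^{\bar\tau}(\hat p+\hat n)\ge c_0\Lambda W(0).
\]
The claim follows from the identity $u_i(s)-u_k(s')=W(0)+f^+s+f^-s'-p_i(s)-n_k(s')$.
\end{proof}

\begin{lem}\label{lem:leaders}
\textup{(i)} If the leaders split, then for large $t$, for $s\in[0,\bar\tau]$, and whenever $\omega_l=\omega_j$,
\begin{equation}\label{rates}
|\dot w_j(t)|+|w_l(t-s)-w_j(t)|\le Ct^{-\alpha},\qquad|w_j(t)-\omega_j|+\Big|\frac{y_j(t)}t-\omega_j\Big|\le Ct^{-\sigma}.
\end{equation}
\textup{(ii)} Given distinct $\bar\omega_1,\dots,\bar\omega_m$ and $\varepsilon>0$, there is a nonempty open set of histories for which the leaders split with $|\omega_j-\bar\omega_j|\le\varepsilon$ for all $j$.
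\end{lem}

\begin{proof}
(i) Let $J$ be the set of leaders with a given limit velocity. For $j\in J$ we have $\dot w_j=\cL w_j+F_j$, where $\cL$ has the form \eqref{L} with $\Omega=J$ and $F_j$ is the force exerted by the other leaders. Distances within $J$ are bounded, so $a_{jl}\ge\Lambda>0$. Distances to the other leaders grow linearly, so $|F_j|\le Ct^{-\alpha}$. For each component, Lemma \ref{lem:osc} with $A_j=0$ gives
\[
W(t+2\bar\tau)\le(1-c_0\Lambda)W(t)+Ct^{-\alpha}.
\]
Hence $W(t)=O(t^{-\alpha})$, and the equation gives $\dot w_j=O(t^{-\alpha})$. The second estimate follows by integration.

(ii) We may assume $4\varepsilon\le\min_{j\ne l}|\bar\omega_j-\bar\omega_l|$. Take histories within $\varepsilon/4$ of $y_j(s)=(L+s)\bar\omega_j$, $w_j(s)=\bar\omega_j$, with $L$ large, and use the decomposition above with $J=\{j\}$. As long as $|w_l-\bar\omega_l|\le\varepsilon$ for all $l$, we have $|F_j|\le C(L+t)^{-\alpha}$. By \eqref{LP} and Proposition \ref{prop:comp}(i), applied in each direction,
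\[
|w_j(t)-\bar\omega_j|\le\frac\varepsilon4+C\int_0^t(L+s)^{-\alpha}\,ds\le\frac\varepsilon2 .
\]
These bounds therefore hold for all times. As in (i), $\dot w_j$ is integrable. The limits $\omega_j$ exist and are pairwise distinct.
\end{proof}

\subsection{The alignment result}

Define Weiszfeld's map by $\cT(\omega_j):=\omega_j$ and, for $\xi\notin\{\omega_j\}$, by
\[
\cT(\xi):=\frac1{\Theta(\xi)}\sum_{j=1}^m|\xi-\omega_j|^{-\beta}\omega_j,\qquad\Theta(\xi):=\sum_{j=1}^m|\xi-\omega_j|^{-\beta}.
\]
It is continuous on $\R^d$, and $\nabla U(\xi)=\Theta(\xi)(\xi-\cT(\xi))$ away from the $\omega_j$. Moreover,
\begin{equation}\label{Tlimit}
\lim_{t\to\infty}\ \sup_i\big|T_i(t)-\cT(x_i(t)/t)\big|=0.
\end{equation}
Indeed, by compactness it suffices to consider sequences with $t_n\to\infty$ and $x_{i_n}(t_n)/t_n\to\xi$. Uniformly in $s$, the weight $t_n^\beta\rho(|x_{i_n}(t_n)-y_j(t_n-s)|)$ tends to $\rho_\infty|\xi-\omega_j|^{-\beta}$ if $\omega_j\ne\xi$, and to $+\infty$ otherwise. In either case $T_{i_n}(t_n)\to\cT(\xi)$.

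The next property is known for $\beta=1$ (see \cite{BS}), and the same argument covers $\beta<1$.

\begin{lem}\label{lem:fejer}
If $v_*$ is the unique minimizer of $U$, then $|\cT(\xi)-v_*|\le|\xi-v_*|$ for all $\xi$. Equality holds only if $\xi\in\{v_*,\omega_1,\dots,\omega_m\}$.
\end{lem}

\begin{proof}
Let $\xi\notin\{\omega_j\}$ and $\eta=\cT(\xi)$. By concavity of $s\mapsto s^{1-\beta/2}$,
\[
U(\eta)-U(\xi)\le\frac12\sum_j|\xi-\omega_j|^{-\beta}\big(|\eta-\omega_j|^2-|\xi-\omega_j|^2\big)=-\frac{\Theta(\xi)}2|\xi-\eta|^2.
\]
By convexity, $U(\xi)-U(v_*)\le\Theta(\xi)\langle\xi-\eta,\xi-v_*\rangle$. Adding the two inequalities gives
\[
0\le U(\eta)-U(v_*)\le\frac{\Theta(\xi)}2\big(|\xi-v_*|^2-|\eta-v_*|^2\big).
\]
If the right-hand side vanishes, then $\eta=v_*$, and so $\xi=v_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Let $\cK:=\bigcap_{t\ge0}\overline{\conv}\{v_i(s):i\in\Omega,\ s\ge t\}$. This set is nonempty, compact and convex. It satisfies $\sup_i\dist(x_i(t)/t,\cK)\to0$ and
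\[
\max_{\xi\in\cK}\langle\xi,e\rangle=\limsup_{t\to\infty}\ \sup_i\langle v_i(t),e\rangle\qquad\text{for every }e\in\R^d.
\]
We must show that $\cK=\{v_*\}$. Suppose instead that $M:=\max_{\xi\in\cK}|\xi-v_*|>0$. Let $\omega$ be a maximizer and put $e:=(\omega-v_*)/M$.

\medskip
\emph{\textbf{Step 1.} The point $\omega$ is the limit velocity of a leader.} Let $b>\max_{\xi\in\cK}\langle\cT(\xi),e\rangle$. By \eqref{Tlimit}, $\langle T_i,e\rangle\le b$ for large $t$. Since $A_i\ge c/t$, Proposition \ref{prop:comp}(ii) applies to $\langle v_i,e\rangle$ with $P(t)=b+Bt^{-\nu}$, for $\nu>0$ small and $B$ large. Hence
\[
\langle\omega,e\rangle\le\max_{\xi\in\cK}\langle\cT(\xi),e\rangle,
\]
so some $\xi\in\cK$ satisfies $\langle\cT(\xi)-\omega,e\rangle\ge0$. For every such $\xi$,
\[
M\le\langle\cT(\xi)-v_*,e\rangle\le|\cT(\xi)-v_*|\le|\xi-v_*|\le M.
\]
By Lemma \ref{lem:fejer}, $\xi$ is one of the $\omega_j$, and $\xi=\cT(\xi)=\omega$. Thus $\omega=\omega_j$ for some $j$, which we fix, and
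\begin{equation}\label{strict}
\langle\cT(\xi)-\omega,e\rangle<0\qquad\text{for all }\xi\in\cK\setminus\{\omega\}.
\end{equation}

\emph{\textbf{Step 2.} The pull of the other leaders.} Let $J:=\{l:\omega_l=\omega\}$ and
\[
k_0:=-\sum_{l\notin J}|\omega_l-\omega|^{-\beta}\langle\omega_l-\omega,e\rangle.
\]
The one-sided derivative of $U$ at $\omega$ in the direction $-e$ equals $-k_0$ if $\beta<1$, and $|J|-k_0$ if $\beta=1$. It is negative, because $U$ is convex and $U(v_*)<U(\omega)$. So $k_0>0$, and $k_0>|J|$ if $\beta=1$.

Set $p_i:=\langle v_i-w_j,e\rangle$ and $r_i:=|x_i-y_j|$. By \eqref{LP}, \eqref{relax} and \eqref{rates},
\[
\dot p_i=\cL p_i+A_i(b_i-p_i),\qquad\text{where}\quad A_ib_i=A_i\langle T_i-w_j,e\rangle+O(t^{-\alpha}).
\]
We claim that there are $\delta\in(0,1)$ and $c_1,c_2,R_0>0$ such that, for all large $t$ and all $i$,
\begin{equation}\label{pull}
A_ib_i\le-\frac{c_2}t,\qquad\text{and}\qquad b_i\le-\min\Big\{(1+\delta)\frac{r_i}t,\ c_1\Big\}\quad\text{if }r_i\ge R_0.
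\end{equation}
Let $\varepsilon>0$ be small, and suppose first that $r_i\le\varepsilon t$. By \eqref{rates}, the leaders in $J$ contribute $O(t^{-\alpha})=o(t^{-\beta})$ to $A_ib_i$. Hence
\[
A_ib_i=\frac{g_1(t)\rho_\infty}m\,t^{-\beta}\big(-k_0+O(\varepsilon)+o(1)\big),
\]
which gives the first inequality. If also $r_i\ge R_0$, then
\[
A_i\le\frac{g_1(t)\rho_\infty}m\,r_i^{-\beta}\Big(|J|+\frac C{R_0}+C\varepsilon^\beta\Big),\qquad\text{so}\qquad
-b_i\ge\frac{k_0-C\varepsilon-o(1)}{|J|+C/R_0+C\varepsilon^\beta}\Big(\frac{r_i}t\Big)^{\beta}.
\]
The last expression is at least $(1+\delta)r_i/t$ once $\delta$, $\varepsilon$ and $1/R_0$ are small. For $\beta=1$ this follows from $k_0>|J|$, and for $\beta<1$ from $(r_i/t)^\beta\ge\varepsilon^{\beta-1}r_i/t$. Now fix $\varepsilon$ and suppose that $r_i>\varepsilon t$. Then \eqref{Tlimit}, \eqref{strict} and compactness give $b_i\le-c_1$ for large $t$. Since $A_i\ge c/t$, this completes the proof of \eqref{pull}.

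\medskip
\emph{\textbf{Step 3.} The followers fall behind leader $j$.} Let $P(t):=\max\{B-c_3\log t,\,-c_3/t\}$. For large $t$ we have $A_i(P-b_i)\ge(c_2-Kc_3)/t$, while $|\dot P|\le2c_3/t$ on $[t-\bar\tau,t]$. Thus \eqref{barrier} holds for small $c_3$. Choosing $B$ large, we obtain $p_i\le-c_3/t$ for all large $t$. Consequently
\[
h(t):=\inf_i\langle y_j(t)-x_i(t),e\rangle
\]
is eventually increasing and tends to $+\infty$. Note that $r_i\ge h$.

Choose $t_1$ so large that these facts and \eqref{pull} hold on $[t_1-\bar\tau,\infty)$, and that $h(t_1)\ge\max\{R_0,c_3\}$. For small $\nu\in(0,1)$ define
\[
Q(t):=\min\Big\{\frac{c_3}{t_1}\Big(\frac t{t_1}\Big)^{\nu},\ \frac{c_1}2\Big\},\qquad t\ge0.
\]
Then $p_i\le-Q$ on $[t_1-\bar\tau,t_1]$. Suppose that this inequality holds up to a time $t_2\ge t_1$. Since $\int_0^{t_1}Q\le c_3\le h(t_1)$ and $Q(s)\ge(s/t_2)^\nu Q(t_2)$ for $s\le t_2$,
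\[
h(t_2)\ge\int_0^{t_2}Q\ge\frac{t_2\,Q(t_2)}{1+\nu}.
\]
For $t\in[t_2,(1+\nu)t_2]$ it follows that $r_i(t)/t\ge h(t_2)/t\ge(1+\nu)^{-3}Q(t)$. If $(1+\delta)(1+\nu)^{-3}\ge1+\delta/2$, then \eqref{pull} yields $b_i\le-(1+\delta/2)Q$ on this interval. Therefore
\[
A_i(-Q-b_i)\ge\frac{c\,\delta\,Q(t)}{2t},\qquad\text{whereas}\qquad\|\dot Q\|_{L^\infty(t-\bar\tau,t)}\le\frac{2\nu\,Q(t)}t.
\]
For $\nu$ small, independently of $t_2$, Proposition \ref{prop:comp}(ii) extends the bound $p_i\le-Q$ up to time $(1+\nu)t_2$. By induction it holds for all $t\ge t_1$. Hence $\limsup_t\sup_i\langle v_i,e\rangle\le\langle\omega,e\rangle-c_1/2$, which contradicts $\omega\in\cK$.
\end{proof}

\section{Unconditional flocking of the followers}\label{sec:flock}

Throughout this section (H1)--(H3) hold with $\beta<1$, the leaders split, $v_*\notin\{\omega_j\}$, and $\phi$ is nonincreasing. The constants in the lemmas of this section depend on the model, the leaders, the speed bound $V$ and the exponent $\kappa$ below. They do not otherwise depend on the follower history. We need this uniformity to construct dispersing solutions.

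\subsection{Reduction to first-order dynamics}

Put $\varepsilon_0:=\frac18\min_j|\omega_j-v_*|$ and
\begin{gather*}
S(t,x):=\frac{\sum_j\rho(|y_j(t)-x|)\,w_j(t)}{\sum_j\rho(|y_j(t)-x|)},\\
\zeta(t):=\sum_j\pi_j\Big[w_j(t)-\omega_j-\beta\,(e_j\otimes e_j)\Big(\frac{y_j(t)}t-\omega_j\Big)\Big].
\end{gather*}
By \eqref{rates}, $|\zeta(t)|+t|\dot\zeta(t)|\le Ct^{-\sigma}$.

\begin{lem}\label{lem:S}
Let $t$ be large, $|x/t-v_*|\le2\varepsilon_0$, and $q\ge|x/t-v_*|+t^{-\sigma}$. Then
\begin{align}
S(t,x)&=v_*+\zeta(t)+\beta\Sigma\,(x/t-v_*)+O(q^2+t^{-1}),\label{S0}\\
t\,D_xS(t,x)&=\beta\Sigma+O(q).\label{S1}
\end{align}
If moreover $|v-v_*|\le q$, then
\begin{equation}\label{S2}
t\,(\partial_t+v\cdot\nabla_x)S(t,x)=t\dot\zeta(t)+\beta\Sigma\,(v-x/t)+O(q^2+t^{-1}).
\end{equation}
\end{lem}

\begin{proof}
Write $z_j:=y_j(t)-x$, so that $|z_j|\asymp t$. By (H3), $S$ differs by $O(1/t)$ from
\[
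\sum_j|z_j/t|^{-\beta}w_j\Big/\sum_j|z_j/t|^{-\beta}.
\]
This is a smooth function of $(z_j/t,w_j)_j$. At the point $(\omega_j-v_*,\omega_j)_j$ its value is $\cT(v_*)=v_*$, and its differential is $(z',w')\mapsto\sum_j\pi_j[w_j'-\beta(e_j\otimes e_j)z_j']$. Taylor's formula gives \eqref{S0}.

Let $\tilde\pi_j=\pi_j+O(q)$ be the normalized weights in $S$. For any first-order derivative $\partial$,
\[
\partial S=\sum_j\tilde\pi_j\,\partial w_j+\sum_j\tilde\pi_j\,\big(-\beta+O(t^{-1})\big)\,(w_j-S)\,\frac{\langle z_j,\partial z_j\rangle}{|z_j|^2}.
\]
Since $t\,(w_j-S)\otimes z_j/|z_j|^2=e_j\otimes e_j+O(q)$, we obtain \eqref{S1}. For $\partial=\partial_t+v\cdot\nabla_x$ we have
\[
\partial z_j=z_j/t+(w_j-y_j/t)-(v-x/t).
\]
The term $z_j/t$ contributes only $O(t^{-2})$ to $\partial S$, because $\sum_j\tilde\pi_j(w_j-S)=0$. The other two terms are $O(q)$, as is $t\dot w_j$. This gives \eqref{S2}.
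\end{proof}

We now introduce
\[
\Xi(t):=\sup_i\Big|\frac{x_i(t)}t-v_*\Big|,\qquad q(t):=\Xi(t)+t^{-\sigma},\qquad\ell=\ell(t):=t^\beta\log^2t.
\]
The length $\ell$ is $o(t)$. On the other hand, if $\underline A\asymp t^{-\beta}$ and $B\le2V$, the error in Proposition \ref{prop:comp}(iii) after a time $\ell$ is at most $t^{-3}$ for large $t$. The next lemma uses this to control the velocities by the positions at a single time.

\begin{lem}\label{lem:reduce}
There are $t_*$ and $C_1$ with the following property. Let $t\ge t_*$ and $\Xi(t)\le\varepsilon_0$, and set
\[
E(t):=C_1\,\frac{1+q(t)\ell}t.
\]
Then, for all $i\in\Omega$ and $s\in[t-3\ell,t]$,
\begin{gather}
ct^{-\beta}\le A_i(s)\le Ct^{-\beta},\qquad|T_i(s)-S(s,x_i(s))|\le C/t,\label{R0}\\
|v_i(s)-v_*|+|x_i(s)/s-v_*|\le Cq(t),\label{R1}\\
|T_i(s)-S(t,x_i(t))|\le E(t),\label{R2}\\
\dist\big(v_i(s),\ \conv\{S(t,x_k(t)):k\in\Omega\}\big)\le E(t).\label{R3}
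\end{gather}
\end{lem}

\begin{proof}
Fix an integer $n_0>1/(1-\beta)$. Since the speeds are bounded, $|x_i(s)/s-v_*|\le2\varepsilon_0$ on $[t-(n_0+5)\ell,t]$ for large $t$. On this interval all leader-follower distances are comparable to $t$, so \eqref{R0} holds there by (H3) and \eqref{rates}.

For $n\le n_0+4$, let $\Delta_n$ be the supremum of $|v_i(s)-v_*|$ over $\Omega\times[t-n\ell,t]$. On that set,
\begin{equation}\label{back}
|x_i(s)-sv_*|\le t\,\Xi(t)+n\ell\Delta_n.
\end{equation}
By \eqref{S0} and \eqref{R0}, $|T_i(s)-v_*|\le C(q(t)+\Delta_n\ell/t)$ there. Proposition \ref{prop:comp}(iii) then gives
\[
\Delta_{n-1}\le C\Big(q(t)+\frac\ell t\,\Delta_n\Big).
\]
Iterating $n_0$ times, we get $\Delta_4\le Cq(t)+C(\ell/t)^{n_0}\le Cq(t)$. Together with \eqref{back}, this proves \eqref{R1} on $[t-4\ell,t]$.

On this interval \eqref{S2} gives $|\frac d{ds}S(s,x_i(s))|\le Cq(t)/t$. Hence \eqref{R2} holds there with $E/2$ in place of $E$, if $C_1$ is large. Finally, \eqref{R3} follows from Proposition \ref{prop:comp}(iii), applied from time $t-4\ell$ with $\mathcal C$ the closed $E/2$-neighbourhood of the convex hull.
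\end{proof}

\begin{lem}\label{lem:drift}
Let $\max\{\beta\lambda,1-\sigma\}<\kappa<1$. There are $\varepsilon_\kappa>0$ and $t_\kappa$ such that, if $t_0\ge t_\kappa$ and $\Xi(t_0)\le\varepsilon_\kappa$, then
\[
\Xi(t)\le\varepsilon_0\qquad\text{and}\qquad q(t)\le Cq(t_0)\,(t/t_0)^{\kappa-1}\qquad\text{for all }t\ge t_0.
\]
\end{lem}

\begin{proof}
Take $\varepsilon_\kappa\le\varepsilon_0/2$ small and $t_\kappa$ large. As long as $\Xi\le2\varepsilon_\kappa$, estimates \eqref{R3} and \eqref{S0} give
\[
\frac d{dt}(t\,\Xi)\le\sup_i|v_i-v_*|\le\beta\lambda\,\Xi+C\Big(t^{-\sigma}+q^2+\frac{q\ell}t\Big)\le\kappa\,\Xi+Ct^{-\sigma}.
\]
Thus $\frac d{dt}(t^{1-\kappa}\Xi)\le Ct^{-\sigma-\kappa}$. Since $\sigma+\kappa>1$, we obtain $\Xi(t)\le(\Xi(t_0)+Ct_0^{-\sigma})(t/t_0)^{\kappa-1}$. In particular $\Xi$ never reaches $2\varepsilon_\kappa$, and the claim follows.
\end{proof}

\subsection{The flocking estimate}

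\begin{prop}\label{prop:flock}
Let $\lambda'\in[\lambda,1]$ satisfy $\sigma>\beta(1-\lambda')$. Then every solution satisfies $d_X(t)=O(t^{\beta\lambda'})$. If $\int_0^\infty r^{1/\lambda'-1}\phi(r)\,dr=\infty$, the followers flock unconditionally.
\end{prop}

\begin{proof}
Since $\beta<1$ and $\sigma>\beta(1-\lambda')$, we can choose $\kappa$ with
\begin{equation}\label{kappa}
\max\{\beta\lambda,1-\sigma\}<\kappa<1-\beta(1-\lambda').
\end{equation}
By Theorem \ref{thm:select}, $d_V\to0$ and $\Xi\to0$. Lemma \ref{lem:drift} then gives $q(t)\le Ct^{\kappa-1}$. By \eqref{kappa}, there is $\delta\in(0,1)$ such that
\begin{equation}\label{qE}
q(t)\le Ct^{-\delta},\qquad E(t)\le Ct^{\beta\lambda'-1-\delta}.
\end{equation}
Let $R(t):=1+V\bar\tau+\max_{[0,t]}d_X$, so that $0\le\dot R\le d_V$.

\medskip
\emph{\textbf{Step 1.} Estimate of the velocity diameter.} Fix a large $t$ and a unit vector $e$, and put $u_i=\langle v_i,e\rangle$ and $b_i=\langle T_i,e\rangle$. By \eqref{S1}, \eqref{R2} and \eqref{R3}, on $[t-3\ell,t]$ all the $u_i$ and $b_i$ take values in one interval $[b^-,b^+]$ of length
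\[
B:=\big(\beta\lambda+Cq(t)\big)\frac{R(t)}t+2E(t).
\]
On the same time interval, $a_{ik}\ge\Lambda:=\phi(R(t))$ and $A_i\le\overline A:=Ct^{-\beta}$. For $s\in[t-2\ell,t-2\bar\tau]$, the force $F_i=A_i(b_i-u_i)$ satisfies the hypothesis of Lemma \ref{lem:osc} on $[s,s+2\bar\tau]$ with
\[
f^+=\overline A\,(b^+-\overline u(s)),\qquad f^-=\overline A\,(\underline u(s)-b^-).
\]
Since $f^++f^-=\overline A\,(B-W(s))$, we obtain
\[
W(s+2\bar\tau)\le\big(1-c_0\Lambda-2\bar\tau\overline A\big)\,W(s)+2\bar\tau\overline A\,B.
\]
For large $t$ the coefficient of $W(s)$ is nonnegative. We iterate $\lfloor\ell/\bar\tau\rfloor$ times, starting from $W\le B$ and ending at time $t$. This gives
\[
W(t)\le\frac{2\bar\tau\overline A}{2\bar\tau\overline A+c_0\Lambda}\,B+t^{-3}B\le\frac{(1+Ct^{-2})\,B}{1+c\,t^\beta\Lambda}.
\]
Since $e$ is arbitrary, \eqref{qE} yields, for some $c_4>0$,
\begin{equation}\label{key}
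\big(1+c_4t^\beta\phi(R)\big)\,d_V\le\big(\beta\lambda'+Ct^{-\delta}\big)\frac Rt+Ct^{\beta\lambda'-1-\delta}.
\end{equation}

\emph{\textbf{Step 2.} The Lyapunov functional.} Dropping the term with $\phi$ in \eqref{key}, we find
\[
\frac d{dt}\big(t^{-\beta\lambda'}R\big)\le Ct^{-1-\delta}\big(1+t^{-\beta\lambda'}R\big).
\]
Hence $R\le Ct^{\beta\lambda'}$, which is the first claim. Now define
\[
\mathcal W(t):=\lambda'\,t^{-\beta}R(t)^{1/\lambda'}+c_4\int_0^{R(t)}r^{1/\lambda'-1}\phi(r)\,dr.
\]
By \eqref{key} and the bound on $R$,
\[
\dot{\mathcal W}=t^{-\beta}R^{1/\lambda'-1}\Big[\big(1+c_4t^\beta\phi(R)\big)\dot R-\beta\lambda'\frac Rt\Big]
\le Ct^{-\beta}\,t^{\beta(1-\lambda')}\,t^{\beta\lambda'-1-\delta}=Ct^{-1-\delta}.
\]
Thus $\mathcal W$ is bounded. If the integral diverges, $R$ is bounded as well.
\end{proof}

\subsection{Dispersing solutions}

A \emph{two-group solution} is one in which the followers form two groups, of masses $\mu_1,\mu_2>0$ with $\mu_1+\mu_2=1$, and all members of a group have the same history. By uniqueness they coincide for all times. Such solutions exist for every $N\ge2$ and in the kinetic case. We label the groups by $i\in\{1,2\}$ and set $z:=x_1-x_2$. Equation \eqref{relax} becomes
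\begin{equation}\label{two}
\dot v_i=\cL^iv_i+A_i(T_i-v_i)+H_i.
\end{equation}
Here $H_i$ is the force exerted by the other group, and
\[
\cL^iu(t):=\mu_i\int_0^{\tau_2(t)}G(s)\,\phi(|x_i(t)-x_i(t-s)|)\,(u(t-s)-u(t))\,ds
\]
is an operator of the form \eqref{L} on a one-point space.

\begin{lem}\label{lem:two}
\textup{(i)} For any $t_0>0$, the positions $x_1(t_0),x_2(t_0)$ can be prescribed arbitrarily among two-group solutions with speeds at most $V:=\sup_{j,t}|w_j(t)|$.

\textup{(ii)} There is $C_0$ such that, if $t$ is large, $\Xi(t)\le\varepsilon_0$ and $|z(t)|\ge C_0(1+\ell E(t))$, then
\[
|H_i(s)|\le C\,\phi\Big(\frac{|z(t)|}2\Big)\Big(\frac{|z(t)|}t+E(t)\Big),\qquad s\in[t-2\ell,t].
\]
\end{lem}

\begin{proof}
(i) Take the histories $x_i\equiv\xi_i$ and $v_i\equiv0$. The speeds are then at most $V$. The map $(\xi_1,\xi_2)\mapsto(x_1(t_0),x_2(t_0))$ is continuous and differs from the identity by a bounded map. It is onto by Brouwer's fixed point theorem.

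(ii) By \eqref{R3} and \eqref{S1}, $|v_1(s)-v_2(s')|\le C(|z(t)|/t+E(t))$ for $s,s'\in[t-3\ell,t]$. For $C_0$ and $t$ large, it follows that $|z(s)-z(t)|\le|z(t)|/4$ on this interval, and that $V\bar\tau\le|z(t)|/4$. All distances appearing in $H_i(s)$ are therefore at least $|z(t)|/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Proposition \ref{prop:flock} with $\lambda'=\lambda$ gives the upper bound on $d_X$ and the sufficiency of \eqref{criterion}. Suppose now that the integral in \eqref{criterion} is finite. Let $e$ be a unit vector with $\Sigma e=\lambda e$. For large $t_0$, choose a two-group solution with
\[
x_1(t_0)=t_0v_*+4t_0^{\beta\lambda}e,\qquad x_2(t_0)=t_0v_*.
\]
Take $\kappa$ as in \eqref{kappa} with $\lambda'=\lambda$. Then $q(t_0)\le5t_0^{\kappa-1}$. By Lemma \ref{lem:drift}, \eqref{qE} holds for $t\ge t_0$ with constants independent of $t_0$.

Put $Y(t):=t^{-\beta\lambda}z(t)-4e$, so that $Y(t_0)=0$. As long as $|Y(t)|\le2$, Lemma \ref{lem:two}(ii) applies and gives $|H_i|\le Ct^{\beta\lambda-1}\phi(t^{\beta\lambda})$ on $[t-2\ell,t]$. We apply Proposition \ref{prop:comp}(iii) to \eqref{two}, for each group separately, with $b_i=T_i+H_i/A_i$. By \eqref{R0} and \eqref{R2},
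\[
|v_i(t)-S(t,x_i(t))|\le Ct^{\beta\lambda-1}\big(t^{-\delta}+t^\beta\phi(t^{\beta\lambda})\big).
\]
Subtracting and using \eqref{S1}, we get
\[
t\dot Y=\beta(\Sigma-\lambda I)\,Y+O\big(t^{-\delta}+t^\beta\phi(t^{\beta\lambda})\big).
\]
Since $\Sigma-\lambda I\le0$, the substitution $r=s^{\beta\lambda}$ gives
\[
|Y(t)|\le C\int_{t_0}^\infty\big(s^{-1-\delta}+s^{\beta-1}\phi(s^{\beta\lambda})\big)\,ds
\le Ct_0^{-\delta}+C\int_{t_0^{\beta\lambda}}^\infty r^{\frac1\lambda-1}\phi(r)\,dr.
\]
For large $t_0$ the right-hand side is at most $1$. By continuity $|Y|\le1$ on $[t_0,\infty)$. Hence $3t^{\beta\lambda}\le d_X(t)\le5t^{\beta\lambda}$ for all $t\ge t_0$.
\end{proof}

\section{The effect of memory on the flocking threshold}\label{sec:memory}

We first compute the acceleration of the leaders to leading order.

\begin{lem}\label{lem:zeta}
Under the assumptions of Theorem \ref{thm:memory}\textup{(ii)}, as $t\to\infty$,
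\[
\zeta(t)=(\mathbf k+o(1))\,t^{-\sigma},\qquad t\dot\zeta(t)=(-\sigma\mathbf k+o(1))\,t^{-\sigma}.
\]
\end{lem}

\begin{proof}
Write $\dot w_j=\cL w_j+F_j$ as in Lemma \ref{lem:leaders}, with $J=\{j\}$. By \eqref{kdef}, $F_j=(-\sigma M_j\mathbf k_j+o(1))t^{-\alpha}$. Since $|y_j(t)-y_j(t-s)|\to s|\omega_j|$, the function $\tilde w(t):=\mathbf k_jt^{-\sigma}$ satisfies
\[
\dot{\tilde w}-\cL\tilde w=\big(-\sigma\mathbf k_j-\sigma(M_j-1)\mathbf k_j+o(1)\big)t^{-\alpha}=F_j+o(t^{-\alpha}).
\]
So $u:=w_j-\tilde w$ solves $\dot u=\cL u+o(t^{-\alpha})$. Lemma \ref{lem:osc} gives $W(t)=o(t^{-\alpha})$ for each component of $u$, and therefore $\dot u=o(t^{-\alpha})$. Integrating, we obtain
\[
t^{\alpha}\dot w_j\to-\sigma\mathbf k_j,\qquad t^\sigma(w_j-\omega_j)\to\mathbf k_j,\qquad t^\sigma\Big(\frac{y_j}t-\omega_j\Big)\to\frac{\mathbf k_j}{1-\sigma}.
\]
The claim follows from the definition of $\zeta$, since $1-\sigma=2-\alpha$.
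\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
Note that $\theta=\beta-\sigma$ and $\beta\lambda<\theta<1-\sigma$.

\medskip
\noindent\emph{(i)} Choose $\lambda'\in(\theta/\beta,1]$ with $\gamma\lambda'\le1$, and apply Proposition \ref{prop:flock}.

\medskip
\noindent\emph{(ii)} Fix masses $\mu_1\ne\mu_2$, which is possible for $N\ge3$ and in the kinetic case. Define
\begin{gather*}
\chi:=\int_0^{\tau_2}sG(s)\phi(s|v_*|)\,ds>0,\qquad A_*:=\frac{g_1\rho_\infty}m\sum_j|\omega_j-v_*|^{-\beta},\\
\mathbf a:=\big((1-\sigma)I-\beta\Sigma\big)^{-1}\mathbf k,\qquad\mathbf a':=\sigma(1-\sigma)\,\mathbf a,\qquad
\mathbf b:=\frac{(\mu_1-\mu_2)\chi}{A_*}\,(\theta I-\beta\Sigma)^{-1}\mathbf a'.
\end{gather*}
Both inverted matrices are positive definite, and $\mathbf b\ne0$. For large $t_0$, choose a two-group solution with
\[
x_2(t_0)=t_0v_*+\mathbf a\,t_0^{1-\sigma},\qquad x_1(t_0)=x_2(t_0)+\mathbf b\,t_0^{\theta}.
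\]
In this part, $o(1)$ denotes a quantity that tends to zero as $t_0\to\infty$, uniformly in $t\ge t_0$.

\emph{\textbf{Step 1.} The common motion.} We have $q(t_0)\le Ct_0^{-\sigma}$. Lemma \ref{lem:drift}, with $\kappa$ slightly larger than $1-\sigma$, gives $q(t)^2+E(t)=o(1)\,t^{-\sigma}$. Let
\[
X(t):=\max_i|x_i(t)-tv_*-\mathbf a\,t^{1-\sigma}|.
\]
We use \eqref{R3}, \eqref{S0}, Lemma \ref{lem:zeta} and the identity $\mathbf k+\beta\Sigma\mathbf a=(1-\sigma)\mathbf a$. They give
\[
|v_i(s)-v_*-(1-\sigma)\mathbf a\,t^{-\sigma}|\le\beta\lambda\frac{X(t)}t+o(1)\,t^{-\sigma},\qquad s\in[t-3\ell,t].
\]
In particular $\dot X\le\beta\lambda X/t+o(1)t^{-\sigma}$. Since $X(t_0)=o(1)t_0^{1-\sigma}$ and $\beta\lambda<1-\sigma$, we get $X(t)=o(1)t^{1-\sigma}$. Hence, for $s\in[t-3\ell,t]$,
\[
v_i(s)=v_*+\big((1-\sigma)\mathbf a+o(1)\big)t^{-\sigma},\qquad\frac{x_i(s)}s=v_*+(\mathbf a+o(1))\,t^{-\sigma}.
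\]
It follows that $q(t)\le Ct^{-\sigma}$ and $E(t)\le Ct^{\theta-1}\log^2t$. By \eqref{S2} and Lemma \ref{lem:zeta}, the function $S_i(s):=S(s,x_i(s))$ satisfies
\begin{equation}\label{accel}
\dot S_i(s)=(-\mathbf a'+o(1))\,t^{-\alpha},\qquad s\in[t-3\ell,t].
\end{equation}

\emph{\textbf{Step 2.} The lag of each group.} Put $Y(t):=t^{-\theta}z(t)-\mathbf b$, and consider a time $t$ with $|Y(t)|\le|\mathbf b|/2$. By \eqref{two}, the lag $u_i:=v_i-S_i$ solves
\[
\dot u_i=\cL^iu_i+A_i(b_i-u_i),\qquad A_ib_i:=\cL^iS_i-\dot S_i+A_i(T_i-S_i)+H_i.
\]
We estimate these terms on $[t-2\ell,t]$. Since $|x_i(s)-x_i(s-r)|=r|v_*|+o(1)$ for $r\le\tau_2$, \eqref{accel} gives
\[
\cL^iS_i-\dot S_i=\big((1+\mu_i\chi)\,\mathbf a'+o(1)\big)t^{-\alpha}.
\]
By \eqref{R0}, $A_i(T_i-S_i)=O(t^{-1-\beta})=o(1)t^{-\alpha}$. Since $1+\ell E=o(1)t^\theta$, Lemma \ref{lem:two}(ii) applies, and the assumption $\gamma\theta>\beta$ yields
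\[
|H_i|\le Ct^{-\gamma\theta+\theta-1}\log^2t=o(1)\,t^{-\alpha}.
\]
Finally, $A_i=(A_*+o(1))t^{-\beta}$. Proposition \ref{prop:comp}(iii) therefore gives
\[
u_i(t)=\Big(\frac{1+\mu_i\chi}{A_*}\,\mathbf a'+o(1)\Big)t^{\theta-1}.
\]
Now $\dot z=S_1-S_2+u_1-u_2$. By \eqref{S1} and the definition of $\mathbf b$,
\[
t\dot Y=-(\theta I-\beta\Sigma)\,Y+o(1).
\]
Since $Y(t_0)=0$ and $\theta I-\beta\Sigma$ is positive definite, $|Y|$ never reaches $|\mathbf b|/2$ if $t_0$ is large. Hence $d_X(t)=|z(t)|\asymp t^\theta$.

\medskip
\noindent\emph{(iii)} Sections \ref{sec:select} and \ref{sec:flock} use only that the measures $G(s)\,ds$ on the memory windows are supported in $[0,\bar\tau]$ and have mass in $[g_*,1]$. Their results therefore hold for the Dirac mass as well. In particular, Theorem \ref{thm:select} and Lemma \ref{lem:drift} give $q(t)+\ell/t\le Ct^{-\delta}$ for some $\delta\in(0,1)$. Without memory, $T_i=S(t,x_i)$ exactly.

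Let $i,k$ and a unit vector $e$ satisfy $\langle v_i-v_k,e\rangle=d_V$ at a given time. Then $i$ maximizes and $k$ minimizes $\langle v,e\rangle$, so $\langle\cL v_i-\cL v_k,e\rangle\le-\phi(d_X)\,d_V$. Moreover,
\[
A_i(T_i-v_i)-A_k(T_k-v_k)=A_i\big(T_i-T_k-(v_i-v_k)\big)+(A_i-A_k)(T_k-v_k).
\]
Here $|A_i-A_k|\le CA_id_X/t$ by (H3), and $|T_k-v_k|\le Cq$ by \eqref{S0} and \eqref{R1}. Let $R$ be as in Proposition \ref{prop:flock}. Using \eqref{S1}, we find that for almost every $s\in[t-\ell,t]$,
\[
\dot d_V(s)\le-\phi(R(t))\,d_V(s)+A(s)\,\big(B-d_V(s)\big),\qquad B:=(\beta\lambda+Ct^{-\delta})\frac{R(t)}t,
\]
where $ct^{-\beta}\le A(s)\le\overline A:=Ct^{-\beta}$. Put $B':=B/(1+\phi(R(t))/\overline A)$. Since $A(s)(B-B')\le\phi(R(t))B'$, the positive part of $d_V-B'$ decays at rate at least $ct^{-\beta}$. Thus $d_V(t)\le B'+t^{-3}$. This implies \eqref{key} with $\lambda'=\lambda$, now with no restriction on $\alpha>1$. Step 2 of the proof of Proposition \ref{prop:flock} then gives unconditional flocking for $\gamma\le1/\lambda$.
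\end{proof}

\section{Conclusions}

When the leaders split into flocks and their influence decays like $r^{-\beta}$ with $0<\beta\le1$, the followers align at the minimizer of \eqref{U}, provided it is unique. For $\beta<1$ and $v_*\notin\{\omega_j\}$, their cohesion depends on the geometry of the leaders through $\lambda$. If $\alpha>1+\beta(1-\lambda)$, the exact criterion for nonincreasing $\phi$ is \eqref{criterion}, and it does not involve the memory. If $\alpha<1+\beta(1-\lambda)$, then under the hypotheses of Theorem \ref{thm:memory}(ii) a memory of any length strictly lowers the critical exponent.

Several cases are not settled here. We have not determined the flocking threshold when $\beta=1$, when $v_*$ is the limit velocity of a leader, or when $\alpha=1+\beta(1-\lambda)$. In Theorem \ref{thm:memory}, the endpoint $\gamma=\beta/\theta$ and the configurations excluded in part (ii) remain open. We have also not treated leaders that share a limit velocity but drift apart, or the fully kinetic model of \cite{Cic}, in which the leaders form a continuum.

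\end{document}
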